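# Distinguishing structural breaks from persistence in nonparametric time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a structural break can be told apart from persistence when the data are an arbitrary function of noise and of a possibly unobserved, fractionally integrated state. We show that this can be done uniformly over the model if and only if the order of integration stays below 3/2. Below this order, any two-sample discrepancy yields a break statistic with an exponential null tail in finite samples. The bound needs no smoothness or moments of the observed series, and it covers long memory, near-unit roots and unit roots. With block means, the statistic detects level shifts down to size $(\log n)^{-1/2}$ and dates a shift of size $\rho$ to within $\exp\{O_P(\rho^{-2})\}$ observations. Both rates are minimax once the model contains nonstationary orders. At order 3/2, a time-invariant threshold regression reproduces an exact break with probability bounded away from zero.

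## 1 Introduction

A time series that wanders slowly can look as if it had changed regime. Break estimators find spurious breaks in integrated series (Nunes, Kuan and Newbold, 1995), and regime switches are easily confused with long memory (Diebold and Inoue, 2001; Berkes et al., 2006). Several remedies exist when the persistent component enters additively and obeys a known type of limit theorem. Vogelsang (1998) and Harvey, Leybourne and Taylor (2010) allow errors that are integrated of order zero or one, while Shao (2011) and Iacone, Leybourne and Taylor (2014) allow long memory.

For nonlinear models, the usual framework is a transformation of a stationary Gaussian process. Dehling, Rooch and Taqqu (2013) developed a rank test in this setting, and Betken and Wendler (2018) justified subsampling for general statistics. These results fix the transformation as the sample grows, and the limit laws depend on its Hermite rank, which is unstable under perturbation (Bai and Taqqu, 2018). More recently, Heinrichs and Mies (2026) obtained self-normalized tests that are unaffected by an unknown change of clock. Hore and Ramdas (2026) derived finite-sample guarantees for arbitrary scores from exchangeability.

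In nonparametric time series regression, Mohr and Neumeyer (2020) test for a break under strong mixing. Our starting point is Roy, Podder and Deb (2024), who test for breaks in the functions $\mu$ and $\sigma$ of the model

$$Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t \tag{1}$$

with a long-memory covariate. They assume smooth functions, independent errors and a stationary, fully observed covariate. For a fractionally integrated covariate, their bandwidth conditions need an order below $9/26$. In their application to Bitcoin, however, a unit root is rejected for the covariate and not for the response. This suggests that a persistent variable is missing from (1), and there is no reason for it to enter linearly. We therefore ask whether a break can be identified at all when an unknown function of an unobserved nonstationary process is a competing explanation.

The answer depends on the largest order of integration $\bar d$ that the model admits.

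| Largest order | Smallest uniformly detectable level shift |
|---|---|
| $0\le\bar d<1/2$ | $n^{\bar d-1/2}$ |
| $1/2\le\bar d<3/2$ | $(\log n)^{-1/2}$ |
| $\bar d\ge 3/2$ | no uniformly consistent test |

The first rate is the familiar long-memory rate. To our knowledge, the other two rows are new, as is the underlying null bound, which is uniform over all measurable regression functions and all two-sample discrepancies. A single statistic attains the first two rows without estimating the order.

The statistic looks for a date that separates the data at many time scales at once. Following a singularity across scales is an idea from wavelet analysis (Mallat and Hwang, 1992; Wang, 1999). The null bound is proved by an entropy and energy comparison of the kind introduced by Peierls (1936). We exchange blocks across a candidate date and show that disordered versions of a break are, in total, much more likely than the clean one. The phenomenon is related to the absence of points of increase of Brownian motion (Dvoretzky, Erdős and Kakutani, 1961).

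Section 2 gives the framework, Section 3 the procedure and results, and Section 4 some concluding remarks. All proofs are in the supplementary materials.

## 2 Mathematical framework

**Notations.** We write $|\cdot|$ for the Euclidean, Hilbert or operator norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The backward difference is $\nabla v(t)=v(t)-v(t-1)$. Positive constants $c,C$ may change from line to line and depend only on the quantities $p,L,\bar d,\gamma$ introduced below.

We observe $O_1,\dots,O_n$ in a measurable space, typically $O_t=(X_t,Y_t)$. Fix $\gamma\in(0,1/4]$ and let $\mathcal K$ be the set of integers in $[\gamma n,(1-\gamma)n]$. For a state $W_t\in\mathbb R^p$ and noise $\xi_t$, the hypotheses are

$$H_0: O_t=g(W_t,\xi_t)\ \text{ for all } t,\qquad H_1: O_t=\begin{cases}g_1(W_t,\xi_t),&t\le\tau,\\ g_2(W_t,\xi_t),&t>\tau,\end{cases}$$

where $\tau\in\mathcal K$ is unknown. The functions $g,g_1,g_2$ are only required to be measurable, and they may depend on $n$.

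**Assumption 1.** For some integer $u_0\le1$ and $p\times p$ matrices $a_j$,

$$W_t=\sum_{u=u_0}^t a_{t-u}\eta_u,\qquad \eta_u=\zeta_u+\zeta_u'.$$

The sequences $\{\zeta_u\}$, $\{\zeta'_u\}$ and $\{\xi_t\}$ are each iid and are mutually independent. We have $\zeta_u\sim\mathcal N(0,I_p)$ and $Ee^{\langle v,\zeta_u'\rangle}\le e^{L|v|^2/2}$ for all $v$. The law of $\xi_t$ is arbitrary.

Thus the innovations have a Gaussian component, and $\zeta'=0$ is allowed. Since $g$ is unrestricted, the observations may be discrete or have no moments. Put $a_j=0$ for $j<0$ and $a(z)=\sum_j a_jz^j$.

**Assumption 2.** For some $\bar d<3/2$ there is a diagonal matrix function $A(r)$, $r\ge0$, whose entries $A_i$ are nondecreasing, equal $1$ on $[0,1]$, and satisfy $A_i(r')\le(r'/r)^{\bar d}A_i(r)$ for $r'\ge r>0$, such that

(i) $|A(j)^{-1}\nabla^s a_j|\le L(1+j)^{-1-s}$ for $j\ge0$ and $s=0,1,2,3$;

(ii) $a(z)$ is invertible and $|a(z)^{-1}A(1/|1-z|)|\le L$ for $|z|<1$.

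Here $A(r)$ is the gain of the filter at time scale $r$. Section S1 verifies the assumption for vector FARIMA processes with orders in $[0,\bar d]$, and for autoregressive roots anywhere in $[0,1]$. The null hypothesis therefore contains (1) with such a covariate and arbitrary $\mu$ and $\sigma$. It also allows omitted integrated variables, persistent endogenous errors and long-memory stochastic volatility.

## 3 Theory

### 3.1 Test of presence of structural break

Let $m$ be the largest integer with $100\cdot12^m\le\gamma n$, and suppose $m\ge1$. At scale $j=1,\dots,m$, divide time into the blocks

$$B_{j,i}=((i-1)\ell_j,\ i\ell_j],\qquad \ell_j=12^{m+1-j}.$$

Date $k$ lies in block $i_j(k)=\lceil k/\ell_j\rceil$. Note that $\ell_1\asymp n$, $\ell_m=12$ and $m\asymp\log n$.

For each $j$, fix a *discrepancy*: any symmetric, measurable, real function of two samples of length $\ell_j$. One example is the supremum distance between two kernel estimates of $\mu$ or of $\sigma^2$, the quantity on which Roy, Podder and Deb base their tests. Two groups of blocks are *separated* if every discrepancy between the groups strictly exceeds every discrepancy between distinct blocks of the same group.

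We say that $k\in\mathcal K$ is *split* at scale $j$ if, with $i=i_j(k)$, the blocks $i-60,\dots,i-2$ are separated from the blocks $i+2,\dots,i+60$. These blocks lie within $61\ell_j$ of $k$. Let $D_J(k)$ be the number of scales $j\le J$ at which $k$ is not split, and define

$$T_n=\max_{k\in\mathcal K}\ \max_{1\le J\le m}\ \frac{J}{1+D_J(k)},\qquad \widehat\tau\in\operatorname*{argmin}_{k\in\mathcal K}D_m(k).$$

**Theorem 1.** *Under Assumptions 1 and 2 and $H_0$, for every $g$, every choice of discrepancies and every $n$,*

$$P(T_n\ge\lambda)\le Ce^{-c\lambda},\qquad\lambda>0.$$

*If $\{\xi_t\}$ is only stationary, with absolute regularity coefficients $\beta(\cdot)$, and the maximum is restricted to $J\le J^*\le m$, the bound holds with the additional term $C^{J^*}\beta(\ell_{J^*})$.*

Hence a critical value of order $\log(1/\alpha)$ gives level $\alpha$ over the whole null hypothesis. Any threshold $\lambda_n\to\infty$ makes the size vanish uniformly, without knowledge of $p$, $L$ or $\bar d$. The second statement admits absolutely regular nonlinear series, such as geometrically ergodic ARCH and threshold autoregressions, as part of $\xi$. If $\sum|a_j|^2<\infty$, the theorem also holds for $u_0=-\infty$, since the law of the sample then converges in total variation as $u_0\to-\infty$.

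This protection does not change the rate at which a given estimator reveals a break.

**Corollary 1.** *Let the discrepancy be the distance between block estimates in a metric space. Under $H_1$, suppose that for each fixed $j$ the estimates from the blocks used for $\tau$ are within $O_P(r_n)$ of $\theta_1$ on the left and of $\theta_2$ on the right. If $\operatorname{dist}(\theta_1,\theta_2)/r_n\to\infty$, then $T_n\to\infty$ in probability.*

For instance, if kernel estimates in (1) converge uniformly at rate $r_n$, the test detects every change in $\mu$ or $\sigma^2$ whose supremum norm is of larger order.

### 3.2 Uniform detection and localization

With a nonstationary state, block estimates need not converge, and the break may be smaller than the swings of the series. The next result covers this case. Let $\psi$ map observations into a separable Hilbert space, and take as discrepancy the norm of the difference of the block means of $\psi(O_t)$. Write $Z_t^{(r)}=\psi(g_r(W_t,\xi_t))$ for $r=1,2$.

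**Theorem 2.** *Let Assumptions 1 and 2 and $H_1$ hold. Suppose that for some unit vector $e$, some $\rho>0$ and all $1\le t\le n$,*

$$E|Z_t^{(r)}|^2\le L\quad(r=1,2),\qquad E\big[\langle e,Z_t^{(2)}-Z_t^{(1)}\rangle\mid W_t\big]\ge\rho\quad\text{a.s.}$$

*Then for every $x\ge2$, with probability at least $1-C/\log x$,*

$$T_n\ge\frac{c\rho^2\log n}{x}\qquad\text{and}\qquad|\widehat\tau-\tau|\le\exp(Cx/\rho^2).$$

In (1), the score $Y_t$ covers any change with $\mu_2-\mu_1\ge\rho$. The score $Y_t^2$ covers any change with $\sigma_2^2-\sigma_1^2\ge\rho$, a stable mean and bounded fourth moments. Decreases are handled by changing the sign of $e$. A break of fixed size is thus dated to within $O_P(1)$ observations, even if the regression function is discontinuous and its argument is an unobserved random walk in any fixed dimension.

### 3.3 Optimality and the critical order

Consider the model in which only

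$$Y_t=\mu(W_t)+\rho\,\mathbb I\{t>\tau\}+\sigma(W_t)\epsilon_t \tag{2}$$

is observed. The state is scalar, with $a(z)=(1-z)^{-d}$, $u_0=1$ and standard normal innovations. The errors are iid with mean zero and unit variance, independent of the state. The unknowns are $d\in[0,\bar d]$, $\tau\in\mathcal K$, the error law, and functions with $E\mu^2(W_t)\le1$ and $E\sigma^2(W_t)\le1$ for $t\le n$.

For $0<\rho\le1$, let $R_n(\rho)$ be the infimum, over all tests, of the sum of the worst-case error probabilities for testing no shift against a shift of size $\rho$.

**Theorem 3.** *Let $r_n=n^{\bar d-1/2}$ if $0\le\bar d<1/2$, and $r_n=(\log n)^{-1/2}$ if $1/2\le\bar d<3/2$.*

*(a) If $\rho_n/r_n\to\infty$, then $T_n$ with score $Y_t$ diverges in probability uniformly over the alternative, and $R_n(\rho_n)\to0$.*

*(b) If $\rho_n/r_n\to0$, then $R_n(\rho_n)\to1$.*

*(c) Let $\bar d\ge1/2$. If $R$ is an integer with $10\le R\le n/7$ and $\rho^2\log R\le c$, then every estimator of $\tau$ errs by at least $R/2$ with worst-case probability at least $1/3$.*

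By (c), the exponential dependence on $\rho^{-2}$ in Theorem 2 is unavoidable. Our last result shows that the restriction $\bar d<3/2$ is exact.

**Theorem 4.** *Let $d=3/2$ in (2). There are $c_0>0$ and numbers $y_n$ such that, for all large $n$,*

$$P\big(\text{for some }\tau\in\mathcal K,\ \ \mathbb I\{W_t>y_n\}=\mathbb I\{t>\tau\}\text{ for all }1\le t\le n\big)\ge c_0.$$

*Consequently, if $\bar d\ge3/2$, then $R_n(\rho)\ge c_0$ for all large $n$ and all $\rho\in(0,1]$.*

For comparison, when $d<3/2$, Theorem 1 bounds this probability by $Cn^{-c}$, with any Borel set in place of $(y_n,\infty)$.

## 4 Concluding remarks

Below order 3/2, no time-invariant function of the state is likely to look like a break at most time scales at once. This gives a null bound for arbitrary discrepancies, together with optimal detection and dating of level shifts.

The constants in Theorem 1 are conservative and have not been evaluated, so calibration for moderate samples remains open. They depend on the dimension of the state, and the proof uses the Gaussian component of the innovations. Theorem 2 needs a change of one sign in some direction, and other changes are covered only by Corollary 1. Finally, the lower bounds concern an unobserved state of unknown order. The logarithmic ones are attained at or near $d=1/2$, and we have not determined the rate for each known $d$.

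# Supplementary materials

## S1 A note on the admissible filters

Let $a(z)=\operatorname{diag}(f_1(z),\dots,f_p(z))\Psi(z)$, where $\Psi$ is fixed, and is analytic and invertible on a neighborhood of the closed unit disc.

If $f_i(z)=(1-z)^{-d}$ with $0\le d\le\bar d$, take $A_i(r)=\max(1,r)^d$. The coefficients of $(1-z)^{s-d}$ are $O((1+j)^{d-1-s})$ uniformly in $d$. This gives (i) for $f_i$, and (ii) is immediate.

If $f_i(z)=(1-\phi z)^{-1}$ with $0\le\phi\le1$, take $\bar d\ge1$ and $A_i(r)=\max\{1,\min(r,(1-\phi)^{-1})\}$. For $j\ge6$, the $s$th difference of the coefficients has modulus

$$(1-\phi)^s\phi^{j-s}\le Cj^{-s}\min\{1,(j(1-\phi))^{-1}\}.$$

This gives (i), and (ii) follows from $|1-\phi z|\le1-\phi+|1-z|$.

Multiplication by $\Psi$ preserves both conditions, because its coefficients decay geometrically and its inverse is bounded. The resulting $L$ depends only on $\Psi$, $p$ and $\bar d$, so the orders and roots may vary with $n$.

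## S2 Proofs

In the lemmas and in the proofs of Theorems 1 and 2, we may increase $\bar d$ so that $1<\bar d<3/2$. Put $b=2-\bar d\in(1/2,1)$. For $R\ge1$ and $s\le2$, Assumption 2(i) gives

$$|A(R)^{-1}\nabla^sa_j|\le CR^{-1-s}\qquad\text{if } cR\le j\le CR, \tag{S1}$$

$$|A(R)^{-1}\nabla^s(a_{j+i}-a_j)|\le C|i|R^{-2-s}(j/R)^{-b}\qquad\text{if } j,\,j+i\ge cR,\ |i|\le CR. \tag{S2}$$

The first lemma bounds the change of innovations needed to add a smooth bump to the state.

**Lemma 1.** *Let the matrix sequence $v$ vanish for $t<t_1$ and be nonzero at no more than $CR$ times. Suppose $|A(R)^{-1}\nabla^sv(t)|\le\kappa R^{-1-s}$ for $s=0,2$. Then $v=a*h$ for a sequence $h$ that vanishes for $t<t_1$ and whose Fourier transform satisfies*

$$|\widehat h(\omega)|\le C\kappa(1+R|\omega|)^{-b}\quad\text{for a.e. }\omega\in[-\pi,\pi].$$

**Proof.** Let $v(z)=\sum_tv(t)z^{t-t_1}$. The two hypotheses give $|A(R)^{-1}v(z)|\le C\kappa(1+R|1-z|)^{-2}$ in the unit disc. Assumption 2 gives $|a(z)^{-1}A(R)|\le L(1+R|1-z|)^{\bar d}$. Take $h(z)=a(z)^{-1}v(z)$ and pass to radial limits. ∎

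Now fix a set $\mathcal J$ of $J$ consecutive scales and a date $k\in\mathcal K$. We call $B_{j,i_j(k)+q}$ the block of *offset* $q$ at scale $j$. The blocks of offsets $\pm7$ and $\pm10$ are *buffers*. Let $\mathcal R$ be $\{1,\dots,n\}$ with the buffers of all scales in $\mathcal J$ removed.

Let $I_j^-$ run from the midpoint of offset $-10$ to the midpoint of offset $-7$, and let $I_j^+=I_j^-+17\ell_j$. Let $\pi_j$ exchange these two intervals by translation and fix all other times. Outside the buffers, it exchanges offsets $-9,-8$ with $8,9$. Define

$$\mathcal L_0=\{-60,\dots,-2\}\setminus\{-10,-7\},\qquad \mathcal L_1=(\mathcal L_0\setminus\{-9,-8\})\cup\{8,9\}.$$

Say that $k$ has *type* $s\in\{0,1\}$ at scale $j$ if the offsets $\mathcal L_s$ (the left group) are separated from the offsets $-\mathcal L_s$ (the right group). A split date has type 0, and $\pi_j$ interchanges the two types at scale $j$.

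If $j<j'$, offsets $-60,\dots,60$ at scale $j'$ lie inside offsets $-5,\dots,5$ at scale $j$. Likewise, offsets $-10,\dots,10$ at scale $j'$ lie inside offsets $-1,0,1$ at scale $j$. Therefore the types depend only on $O=(O_t)_{t\in\mathcal R}$, the maps $\pi_j$ have disjoint supports and preserve $\mathcal R$, and $\pi_j$ does not affect the type at any other scale.

For $S\subset\mathcal J$, let $\Pi_S$ permute the entries of a sequence by $\prod_{j\in S}\pi_j$. Let $F$ be the linear map from $(\eta_u)_{u_0\le u\le n}$ to $(W_t)_{t\in\mathcal R}$. The next lemma says that exchanging blocks of the state is nearly the same as exchanging blocks of innovations.

**Lemma 2.** *There are matrices $M_j$ such that, for every $S\subset\mathcal J$, the sum $M_S=\sum_{j\in S}M_j$ satisfies*

$$\Pi_SF=F(\Pi_S+M_S),\qquad|M_S|\le C,\qquad\|M_S\|_{HS}^2\le CJ.$$

**Proof.** Fix $j$ and write $\ell=\ell_j$ and $\pi=\pi_j$. The $(t,u)$ entry of $\Pi_{\{j\}}F-F\Pi_{\{j\}}$ is

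$$v_u(t)=a_{\pi(t)-u}-a_{t-\pi(u)}.$$

It vanishes when $t$ precedes $I_j^-$. It also vanishes when $t$ and $\pi(u)$ belong to the same one of the three sets $I_j^-$, $I_j^+$ and the complement of their union. Hence, if $t$ is at distance at least $\ell/12$ from the four endpoints of $I_j^\pm$, either the two subscripts are equal or both have modulus at least $\ell/12$.

Using a dyadic partition of unity, choose finitely many cutoffs $\chi_0,\chi_1,\dots$ that sum to one on $\mathcal R$ and have these properties:

- $|\nabla^s\chi_q|\le C(2^q\ell)^{-s}$ for $s\le2$;
- $\chi_0$ is supported on $|t-k|\le100\ell$ and vanishes within $\ell/4$ of the four endpoints;
- for $q\ge1$, $\chi_q$ is supported on $25\cdot2^q\ell\le|t-k|\le100\cdot2^q\ell$.

This is possible because the endpoints are midpoints of buffers. Since $\ell/4-2\ge\ell/12$, the discrete product rule for $\nabla^2(\chi_qv_u)$ involves only times at distance at least $\ell/12$ from the endpoints.

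For $\chi_0v_u$, apply (S1) to each term if $|u-k|\le200\ell$, and apply (S2) otherwise. The hypothesis of Lemma 1 then holds with $R=\ell$ and $\kappa=C(1+|u-k|/\ell)^{-b}$. For $q\ge1$, the sequence $\chi_qv_u$ vanishes unless $u\in I_j^\pm$. In that case (S2) gives the hypothesis with $R=2^q\ell$ and $\kappa=C2^{-q}$.

Summing over $q$, we obtain $h_u$, vanishing before $I_j^-$, with $a*h_u=v_u$ on $\mathcal R$ and

$$|\widehat h_u(\omega)|\le C\varphi_j(\omega)\vartheta_j(u),\qquad\varphi_j(\omega)=\frac{\ell_j^{1/2}}{(1+\ell_j|\omega|)^{b}},\qquad\vartheta_j(u)=\frac{\ell_j^{-1/2}}{(1+|u-k|/\ell_j)^{b}}. \tag{S3}$$

Let $M_j$ have entries $h_u(t)$ for $u_0\le t,u\le n$. By causality, the asserted identity holds for $S=\{j\}$. It extends to every $S$ because $\Pi_S-I=\sum_{j\in S}(\Pi_{\{j\}}-I)$.

Since $1/2<b<1$, the integral $\int_0^\infty x^{-b}(1+x)^{-b}dx$ is finite. This is where $\bar d<3/2$ is used. By scaling,

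$$\langle\varphi_j,\varphi_{j'}\rangle_{L^2}+\langle\vartheta_j,\vartheta_{j'}\rangle_{\ell^2}\le C\,12^{-(b-1/2)|j-j'|}.$$

Both Gram matrices thus have bounded row sums, and hence bounded operator norms. Parseval's identity and (S3) give

$$|M_S\eta|^2\le C\Big\|\sum_j\varphi_j\sum_u\vartheta_j(u)|\eta_u|\Big\|_{L^2}^2\le C|\eta|^2,\qquad\|M_S\|_{HS}^2\le C\sum_{j,j'\in\mathcal J}\langle\varphi_j,\varphi_{j'}\rangle\langle\vartheta_j,\vartheta_{j'}\rangle\le CJ.\ \ ∎$$

**Lemma 3.** *There is a constant $\delta>0$ such that, under $H_0$, every measurable set $\mathcal E$ satisfies*

$$P(O\in\mathcal E)\le100^{-J}+e^{-\delta J}\sum_{S\subset\mathcal J}P(\Pi_SO\in\mathcal E).$$

**Proof.** *Step 1: the likelihood ratio.* The map $F$ is onto because $a_0$ is invertible. Let $F^+$ be its Moore–Penrose inverse, so that $\mathsf P=F^+F$ is the orthogonal projection on $\mathcal H=(\ker F)^\perp$. Put $V=F\eta$ and

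$$x=F^+V-\mathsf P\zeta'=\mathsf P\zeta.$$

Then $x$ is standard normal on $\mathcal H$ and independent of $\zeta'$. The triple $(V,\zeta',\xi)$ has density proportional to $e^{-|x|^2/2}$ with respect to the product of Lebesgue measure and the laws of $\zeta'$ and $\xi$.

Applying $\Pi_S$ to all three components is an involution that preserves this product measure and sends $O$ to $\Pi_SO$. By Lemma 2, it sends $x$ to

$$x_S=U_Sx+\mathsf PM_S\zeta',\qquad U_S=F^+\Pi_SF|_{\mathcal H}=\mathsf P(\Pi_S+M_S)|_{\mathcal H}.$$

With $H_S=(|x_S|^2-|x|^2)/2$, we obtain

$$P(\Pi_SO\in\mathcal E)=E\big[\mathbb I\{O\in\mathcal E\}e^{-H_S}\big]. \tag{S4}$$

*Step 2: $Ee^{c|H_S|}\le e^{CJ}$ for every $S$.* By Weyl's inequality, the ordered singular values of $U_S$ satisfy $s_i\le1+s_i(M_S)$. Since $U_S^2=I$, those different from one occur in reciprocal pairs. Lemma 2 therefore gives

$$\max_i|s_i^2-1|\le C,\qquad\sum_i(s_i^2-1)^2\le CJ,\qquad0\le\sum_i(s_i^2-1)=\sum_{s_i>1}(s_i-s_i^{-1})^2\le CJ.$$

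The chi-square moment generating function then yields $E\exp\{\pm c(|U_Sx|^2-|x|^2)\}\le e^{CJ}$.

Next let $y=\mathsf PM_S\zeta'$, and let $G$ be an independent standard normal vector. For small $c$,

$$Ee^{c|y|^2}=Ee^{\sqrt{2c}\langle G,y\rangle}\le Ee^{cL|M_S^\top\mathsf PG|^2}\le e^{CJ}.$$

Integrating over $x$ first gives $Ee^{\pm c\langle U_Sx,y\rangle}\le Ee^{Cc^2|y|^2}\le e^{CJ}$. Hölder's inequality combines the three bounds.

*Step 3: entropy against energy.* Draw $S$ by including each scale independently with probability $\delta$, and let $\bar H(\delta)$ be the average of $H_S$ over this draw. The vector $x_S$ is affine in the indicators of $S$. So $\bar H$ is a polynomial of degree at most two with $\bar H(0)=0$, and

$$\bar H(\delta)=4\delta(1-\delta)\bar H(1/2)+\delta(2\delta-1)\bar H(1)\le\delta Q,\qquad Q=4|\bar H(1/2)|+|\bar H(1)|.$$

By Step 2 and convexity, $Ee^{cQ}\le e^{CJ}$. Choose a constant $K$ with $P(Q>KJ)\le100^{-J}$, and set $\delta=e^{-K-1}$. The law of $S$ has entropy at least $J\delta\log(1/\delta)$. On $\{Q\le KJ\}$, Jensen's inequality therefore gives

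$$\sum_Se^{-H_S}\ge\exp\{J\delta\log(1/\delta)-\bar H(\delta)\}\ge e^{\delta J}.$$

Summing (S4) over $S$ completes the proof. ∎

The next lemma is deterministic. It shows that the date and the set of exchanges can essentially be read off the data.

**Lemma 4.** *Let $\mathcal K'\subset\mathcal K$ meet at most $N$ blocks of the coarsest scale in $\mathcal J$, and contain at most one date from each block of the finest. Fix $\mathcal D\subset\mathcal J$. For any data, at most $4N\,96^{|\mathcal D|}$ pairs $(k,S)$, with $k\in\mathcal K'$ and $S\subset\mathcal J$, are such that $k$ has type $\mathbb I\{j\in S\}$ at every $j\in\mathcal J\setminus\mathcal D$.*

**Proof.** First suppose that two dates both have a type at one scale, and that their block indices satisfy $i\le i'\le i+47$. We claim that $i'-i\le3$ and that the types agree.

Block $i'-60$ is in both left groups, and block $i+60$ is in both right groups. Any other block used by both dates is on the left exactly when its discrepancy from $i'-60$ is smaller than its discrepancy from $i+60$. The two dates must therefore assign it to the same side.

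If $i'-i\ge4$, consider block $i+6$ when $9\le i'-i\le12$, and block $i+2$ otherwise. This block is on the right for $i$ and on the left for $i'$, a contradiction. If $i'-i\le3$ and the types differ, the offsets $8,9$ of the date of type 1 are in its left group. At least one of them is not a buffer for the other date, and so is in that date's right group. This is again a contradiction, and the claim follows.

Now classify the pairs $(k,S)$ by the block of $k$ at the coarsest scale, and by $i_j(k)$ modulo $48$ and $\mathbb I\{j\in S\}$ for each $j\in\mathcal D$. There are at most $N96^{|\mathcal D|}$ classes.

Follow two pairs of one class from the coarsest scale to the finest. Their indices are equal at the start. Indices within $3$ of each other at one scale are within $47$ at the next. At a scale in $\mathcal D$ they are then equal, by the congruence. At any other scale they are within $3$ and the types agree, by the claim. Thus $S$ is constant on a class, and its dates occupy at most four of the finest blocks. ∎

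**Lemma 5.** *There is a constant $\varepsilon>0$ with the following property. Suppose $\mathcal K'\subset\mathcal K$ meets at most $N$ blocks of the coarsest scale in $\mathcal J$. Under $H_0$, the probability that some $k\in\mathcal K'$ is split at all but at most $\varepsilon J$ scales of $\mathcal J$ is at most $CNe^{-cJ}$.*

**Proof.** Dates in the same finest block behave identically, so keep one from each. At most $N12^J$ dates remain. For $|\mathcal D|\le\varepsilon J$, let $\mathcal E_{k,\mathcal D}$ be the event that $k$ has type 0 at every scale of $\mathcal J\setminus\mathcal D$. Apply Lemma 3 to each of these events. The exchanged events are exactly those counted in Lemma 4, so

$$\sum_{k,\mathcal D}P(\mathcal E_{k,\mathcal D})\le N(24/100)^J+4Ne^{-\delta J}\sum_{|\mathcal D|\le\varepsilon J}96^{|\mathcal D|}.$$

The last sum is at most $(96e/\varepsilon)^{\varepsilon J}$, which is at most $e^{\delta J/2}$ for small $\varepsilon$. ∎

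**Proof of Theorem 1.** We may assume $\lambda\ge1/\varepsilon$. If $T_n\ge\lambda$, then $D_J(k)\le\varepsilon J$ for some $k$ and some $J\ge\lambda$. Apply Lemma 5 with $\mathcal J=\{1,\dots,J\}$ and $N\le C$, and sum over $J\ge\lambda$.

For dependent noise, only Lemma 3 changes. The set $\mathcal R$ consists of at most $4J+1$ intervals, separated by gaps of length at least $\ell_J$. Each exchanged pair of adjacent blocks is one of these intervals. Replacing $\xi$ by independent copies on the intervals changes the law of $O$ by at most $4J\beta(\ell_J)$ in total variation. By stationarity, the modified noise on $\mathcal R$ is invariant in law under every $\Pi_S$. So Lemma 3 holds with the extra term $4J(1+2^J)\beta(\ell_J)$. Summation over $k$, $\mathcal D$ and $J\le J^*$ gives the result. ∎

**Proof of Corollary 1.** For each fixed $J$, the triangle inequality shows that $D_J(\tau)=0$ with probability tending to one. On that event $T_n\ge J$. ∎

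**Proof of Theorem 2.** Note that $\rho^2\le4L$.

*Step 1: a bound on average over time.* Extend $Z^{(r)}$ by zero outside $\{1,\dots,n\}$. Let $\bar Z^{(r)}_{j,q}(s)$ be its mean over the shifted block $B_{j,i_j(\tau)+q}+s$, and put

$$G_r(s)=\sum_{j=1}^m\sum_{q=-60}^{59}\big|\bar Z^{(r)}_{j,q+1}(s)-\bar Z^{(r)}_{j,q}(s)\big|^2.$$

The difference of adjacent block means has a transfer function bounded by $C\min\{\ell_j|\omega|,(\ell_j|\omega|)^{-1}\}$. The squares of these bounds have a bounded sum over $j$. By Parseval's identity, $\sum_sEG_r(s)\le Cn$. Hence $EG_r(s)\le C$ for some nonrandom $s\in\{0,\dots,\ell_1\}$.

*Step 2: removing the shift.* Write $\ell=\ell_1$, $I=[\tau-61\ell,\tau+61\ell]$ and $t_0=\tau-63\ell$. Let $P_s$ be the law of $(W_{t+s},\xi_{t+s})_{t\in I}$. Define the contributions of the past,

$$V_t=\sum_{u\le t_0}a_{t-u}\eta_u,\qquad V_t'=\sum_{u\le t_0+s}a_{t+s-u}\eta_u.$$

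Multiply the coefficient of $\eta_u$ in $V'_t-V_t$ by a smooth cutoff that equals one on $I$ and is supported within $\ell$ of $I$. By (S1) and (S2), Lemma 1 applies with $R=\ell$ and $\kappa=C(1+|u-\tau|/\ell)^{-b}$. We obtain a random sequence $h=\sum_uh_u\eta_u$, supported after $t_0$, with $a*h=V'-V$ on $I$. The $h_u$ obey (S3) with $k=\tau$ and $j=1$, so $E|h|^2\le C$.

Let $\tilde\eta$ be an independent copy of the innovations after $t_0$. The state has the law of $V+a*\tilde\eta$ under $P_0$, and of $V+a*(\tilde\eta+h)$ under $P_s$. Given $\eta$ and the non-Gaussian part of $\tilde\eta$, the two differ by a shift of a standard normal vector by $h$. Convexity and data processing give $\mathrm{KL}(P_0\|P_s)\le E|h|^2/2\le C$.

For every event $\mathcal E$, we have $P_0(\mathcal E)\log\{1/P_s(\mathcal E)\}\le\mathrm{KL}(P_0\|P_s)+\log2$. Together with Step 1 and Markov's inequality, this gives

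$$P(G_r(0)>x)\le C/\log x,\qquad x\ge2.$$

*Step 3: detection.* Call scale $j$ good if both of the following hold:

- for $r=1,2$, the means $\bar Z^{(r)}_{j,q}(0)$, $|q|\le60$, have diameter less than $\rho/8$;
- $\langle e,\bar Z^{(2)}_{j,0}(0)-\bar Z^{(1)}_{j,0}(0)\rangle\ge\rho/2$.

At a good scale, the discrepancies across $\tau$ exceed $\rho/4$, so $\tau$ is split. The first condition fails at no more than $C\rho^{-2}\{G_1(0)+G_2(0)\}$ scales. Given the state, the summands in the second condition are independent with means at least $\rho$. By Chebyshev's inequality, the expected number of its failures is at most $\sum_j16L/(\rho^2\ell_j)\le C\rho^{-2}$. Therefore

$$P\{D_m(\tau)>x/\rho^2\}\le C/\log x. \tag{S5}$$

The bound on $T_n$ follows from $T_n\ge m/\{1+D_m(\tau)\}$.

*Step 4: localization.* Put $\ell_0=n$ and consider the dates with $62\ell_j\le|k-\tau|<62\ell_{j-1}$. They meet at most $C$ blocks of scale $j$. At the $J=m+1-j$ scales $j,\dots,m$, each of them uses data from one regime only. Apply Lemma 5 with $g_1$ on the left and with $g_2$ on the right. The probability that one of these dates has $D_m(k)\le\varepsilon J$ is at most $Ce^{-cJ}$.

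Sum over $J\ge J_0=\lceil x/(\varepsilon\rho^2)\rceil$, recalling that $\ell_j=12^J$ and $D_m(\widehat\tau)\le D_m(\tau)$. With (S5), this gives

$$P\big(|\widehat\tau-\tau|\ge62\cdot12^{J_0}\big)\le C/\log x+Ce^{-cJ_0}\le C/\log x.\ \ ∎$$

**Proof of Theorem 3.** (a) By Theorem 1, it suffices to prove that $T_n$ diverges uniformly. For $\bar d\ge1/2$ this follows from Theorem 2.

Let $\bar d<1/2$. Gebelein's inequality states that functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. Since $\operatorname{Var}W_t\ge1$, it gives $|\operatorname{Cov}(\mu(W_s),\mu(W_t))|\le\operatorname{Cov}(W_s,W_t)$. The filter coefficients are nonnegative and increase with $d$, so the right side is at most the stationary FARIMA$(0,\bar d,0)$ covariance. A block mean of length $\ell$ thus has variance at most $C\ell^{2\bar d-1}$.

For $s,t\ge cn$, the variances of $W_s$ and $W_t$ differ by at most $Cn^{2\bar d-1}$. The same bound follows for the Hellinger distance between their laws, and then for $|E\mu(W_s)-E\mu(W_t)|$ by the Cauchy–Schwarz inequality. So Corollary 1 applies uniformly, with $\theta_1=E\mu(W_\tau)$ and $\theta_2=\theta_1+\rho$.

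(b) Take $\sigma=0$ and $\mu(w)=w/\sqrt v$, where $v=\operatorname{Var}W_n$. Filtering $\sqrt v\,Y$ by $(1-z)^d$ gives the equivalent observation

$$\zeta+\rho\sqrt v\,w_\tau,\qquad w_\tau(t)=\alpha_{t-\tau-1},$$

where the $\alpha_j$ are the coefficients of $(1-z)^{d-1}$. Uniformly in $d\in[0,1/2]$, we have $0\le\alpha_j\le C(1+j)^{-d}$ and $|\nabla\alpha_j|\le C(1+j)^{-1-d}$.

If $\bar d<1/2$, take $d=\bar d$. The squared norm of the shift is at most $C\rho_n^2n^{1-2\bar d}\to0$, which proves the claim.

Otherwise take $d=1/2$, so that $v\le C\log n$ and

$$\langle w_\tau,w_{\tau'}\rangle\le C\log\frac{en}{1+|\tau-\tau'|}.$$

We use the second moment method (Ingster and Suslina, 2003). Let $\tau,\tau'$ be independent and uniform on $\mathcal K$. The chi-square divergence of the mixture over $\tau$ from the null satisfies

$$1+\chi^2=E\exp\{\rho^2v\langle w_\tau,w_{\tau'}\rangle\}\le E\Big(\frac{en}{1+|\tau-\tau'|}\Big)^{\kappa},\qquad\kappa=C\rho^2\log n. \tag{S6}$$

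The last expectation is bounded at $\kappa=1/2$. By Jensen's inequality it is at most $C^{2\kappa}$ for smaller $\kappa$, so $\chi^2\to0$.

(c) Use the same construction with $d=1/2-1/\log R$, for which $v\le C\log R$. Choose $3R$ consecutive dates in $\mathcal K$, beginning at $t_1$, and let $\bar w$ be the average of $w_\tau$ over them. For $t_1\le t\le t_1+6R$,

$$|w_\tau(t)-\bar w(t)|\le C(t-\tau)^{-1/2}\mathbb I\{t>\tau\}+CR^{-1/2}.$$

The difference vanishes before $t_1$. After $t_1+6R$ it is at most $CR(t-t_1)^{-1-d}$, and these squares sum to at most $CR^{1-2d}\le C$. Hence

$$\langle w_\tau-\bar w,\,w_{\tau'}-\bar w\rangle\le C\log\frac{3eR}{1+|\tau-\tau'|}.$$

Repeat (S6) with the law of $\zeta+\rho\sqrt v\,\bar w$ as reference. If $\rho^2\log R$ is small, the mixtures over the first $R$ dates and over the last $R$ dates are each within $1/6$ of this law in total variation. Any rule for choosing between them errs with probability at least $1/3$ under one of the two. The two sets of dates are more than $R$ apart, which proves (c). ∎

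**Proof of Theorem 4.** We add a drift of bounded likelihood cost and show that the levels crossed exactly once have expected Lebesgue measure of order $n$. The increments are

$$\nabla W_s=\sum_{u=1}^s\alpha_{s-u}\zeta_u,\qquad\alpha_j\asymp(1+j)^{-1/2},\qquad|\nabla\alpha_j|\le C(1+j)^{-3/2}.$$

*Step 1: slopes follow a random walk across scales.* Fix $t\in[n/3,2n/3]$. For those $r\ge1$ for which the times lie in $\{1,\dots,n\}$, define

$$\Lambda(r)=\frac{W_{t+r}-W_t}{r},\qquad\Lambda(-r)=\frac{W_{t-1}-W_{t-1-r}}{r}.$$

Let $M=\lfloor\log_2t\rfloor$ and $r_j=2^{M-j}$ for $1\le j\le M$. For $r\ne0$, let $j(r)$ be the least $j$ with $r_j\le|r|$, so that $|r|\asymp r_{j(r)}$. Put

$$N_i=\sum_{1\le u\le t:\ j(t-u+1)=i}\alpha_{t-u}\zeta_u,\qquad S_j=N_1+\dots+N_j.$$

The $N_i$ are independent centered normals with variances in $[c,C]$, and $S_M=\nabla W_t$.

The coefficient of $\zeta_u$ in $\Lambda(r)$ is always at most $C|r|^{-1/2}$. When $t-u\ge2|r|$, it equals $\alpha_{t-u}+O(|r|(t-u)^{-3/2})$. Regression on the $N_i$ therefore gives

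$$\Lambda(r)=S_{j(r)}+\sum_i\beta_i(r)N_i+\Xi(r),\qquad|\beta_i(r)|\le C2^{-|i-j(r)|/2}, \tag{S7}$$

where the Gaussian process $\Xi$ is independent of $(N_i)$.

Fix $j$ and let $s,s'$ be within $Cr_j$ of $t$. The coefficient of $\zeta_u$ in $\nabla W_s-S_j$ is $O(r_j(t-u)^{-3/2})$ when $t-u$ exceeds a large multiple of $r_j$. At the remaining $O(r_j)$ relevant times, its modulus is at most $\alpha_{s-u}+Cr_j^{-1/2}$. Hence

$$|\operatorname{Cov}(\nabla W_s-S_j,\nabla W_{s'}-S_j)|\le C\log\frac{Cr_j}{1+|s-s'|}.$$

A sum of $q$ consecutive such terms has variance at most $Cq^2\log(Cr_j/q)\le Cqr_j$, and projection can only reduce this. Thus, for each sign of $r$, the process $|r|\Xi(r)/r_j$ on $\{j(r)=j\}$ has variances and increment variances dominated by those of a Brownian motion on a bounded interval. The Sudakov–Fernique inequality and Gaussian concentration give $E\max_{j(r)=j}|\Xi(r)|^8\le C$.

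For a large constant $K$, the independent events

$$\mathcal E_1=\{|\Xi(r)|\le Kj(r)^{1/4}\text{ for all }r\},\qquad\mathcal E_2=\{|N_i|\le Ki^{1/4}\text{ for all }i\}$$

each have probability at least $1/2$. On their intersection, (S7) gives $\Lambda(r)\ge S_{j(r)}-K'j(r)^{1/4}$ for all $r$, with a constant $K'$.

*Step 2: a barrier estimate.* For $x\ge1$, let $\nu$ be the first $j\le M$ with $x+S_j\le K'j^{1/4}$, and let $\nu_0$ be the first with $x+S_j\le0$. Each is infinite if there is no such $j$.

A normal step has bounded mean overshoot, so optional stopping gives $E[(x+S_j)\mathbb I\{\nu_0>j\}]\le x+C$. By Harris's inequality, increasing functions of independent variables are nonnegatively correlated. The left side is therefore at least $E(x+S_j)^+\,P(\nu_0>j)$. It follows that

$$P(\nu>j)\le P(\nu_0>j)\le Cx/\sqrt j\quad(j\le M),\qquad E\min(\nu,M)^{1/4}\le C\sqrt x.$$

Given $\mathcal E_2$, the $N_i$ remain independent and symmetric. Optional stopping under this conditional law yields

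$$x\le E\big[(x+S_M)\mathbb I\{\nu=\infty\}\mid\mathcal E_2\big]+2K'C\sqrt x.$$

Fix $x$ so large that the last term is at most $x/2$. With $\mathcal G_t=\mathcal E_1\cap\mathcal E_2\cap\{\nu=\infty\}$, we obtain

$$E\big[(x+S_M)\mathbb I_{\mathcal G_t}\big]\ge x/8. \tag{S8}$$

*Step 3: choosing the level.* Let $W'$ be obtained by adding $K''n^{-1/2}$ to every innovation. This raises $\nabla W_s$ by at least $cK''(s/n)^{1/2}$. For a large constant $K''$, it raises $\nabla W_t$ and every $\Lambda(r)$ by at least $x$, for all $t\in[n/3,2n/3]$. On $\mathcal G_t$, all these slopes of $W'$ are then positive, and $\nabla W'_t\ge x+S_M>0$.

Let $\mathcal C_y$ be the set of paths $w$ for which, for some $\tau\in\mathcal K$, $\mathbb I\{w_s>y\}=\mathbb I\{s>\tau\}$ for all $1\le s\le n$. On $\mathcal G_t$, we have $W'\in\mathcal C_y$ with $\tau=t-1$ for every $y\in[W'_{t-1},W'_t)$. A given $y$ can arise from only one $t$. By (S8),

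$$\int P(W'\in\mathcal C_y)\,dy\ge\sum_tE\big[\nabla W'_t\,\mathbb I_{\mathcal G_t}\big]\ge cn.$$

As in Step 1, $\operatorname{Var}(W_s-W_{s'})\le Cn|s-s'|$. The drift is $O(n)$, so $E\max_s|W'_s|^2\le Cn^2$ and $P(W'\in\mathcal C_y)\le Cn^2/y^2$. The integral over $|y|\le C'n$ is therefore at least $cn/2$ for a large constant $C'$. Hence $P(W'\in\mathcal C_{y_n})\ge c'>0$ for some $y_n$.

The added vector has squared norm $K''^2$. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives

$$P(W\in\mathcal C_{y_n})\ge c'^2e^{-K''^2}=:c_0.$$

Finally, take the null model with $\mu(w)=\rho\,\mathbb I\{w>y_n\}$ and $\sigma=1$. Given a path in $\mathcal C_{y_n}$, the data have exactly the law of the alternative with $\mu=0$, $\sigma=1$ and some $\tau\in\mathcal K$. A test with worst-case type II error $q$ thus has type I error at least $c_0(1-q)$. The sum of its errors is at least $c_0$. ∎
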